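\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\UU}{U}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand*\der{\mathop{}\!\mathrm{d}}

\title{\Large On the interim statistics of unitary characteristic polynomials:\\ a short proof by log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Haar distributed $A\in\UU(N)$, a theorem of Bailey and Ortiz describes the density of $\log|\det(I-A)|$ between the scales $\sqrt{\log N}$ and $\log N$, and locates the point where the Keating--Snaith moment coefficient appears. We give a short proof, based on the observation that this density is log-concave for $N\geq3$. Only real moments are used, with no series expansion of the density and no estimate of a characteristic function. The result holds at heights $k\log N$, uniformly for $k$ in compact subsets of $(-1/2,\infty)$. The same argument covers the imaginary part of the logarithm, and the logarithm of the derivative at a uniformly chosen zero.
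\end{abstract}

\section{Introduction}

\subsection{Background}

Let $A\in\UU(N)$ be Haar distributed, fix $\theta\in\RR$, and put
\[
P_N(A,\theta)=\det(I-Ae^{i\theta})=\prod_{j=1}^N\big(1-e^{i(\theta-\theta_j)}\big).
\]
We define $\log P_N(A,\theta)$ by adding the principal logarithms of the factors. Its law does not depend on $\theta$, and we often write just $P_N$. Keating and Snaith~\cite{KS00} proved that the real and imaginary parts of $\log P_N$ are asymptotically Gaussian, each with variance $\sim\frac12\log N$. Their starting point was the exact formula
\begin{equation}\label{eq:ks}
\EE\Big[|P_N|^{2a}e^{2b\IM\log P_N}\Big]=\prod_{j=1}^N\frac{\Gamma(j)\Gamma(j+2a)}{|\Gamma(j+a+ib)|^2},\qquad a>-\tfrac12,\quad b\in\RR;
\end{equation}
see also~\cite[(1.1)]{BHNY08}. It gives the moment coefficients
\begin{equation}\label{eq:coeff}
c_k=\lim_{N\to\infty}\frac{\EE\big[|P_N|^{2k}\big]}{N^{k^2}}=\frac{\cG^2(1+k)}{\cG(1+2k)},\qquad
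d_k=\lim_{N\to\infty}\frac{\EE\big[e^{2k\IM\log P_N}\big]}{N^{k^2}}=|\cG(1+ik)|^2
\end{equation}
for $k>-1/2$, with $\cG$ the Barnes function. The number $c_k$ is best known as the random matrix factor in the conjectured $2k$th moment of the Riemann zeta function on the critical line.

Beyond the Gaussian scale, Hughes, Keating and O'Connell~\cite{HKO01} proved large deviation principles for $\log P_N$. F\'eray, M\'eliot and Nikeghbali~\cite{FMN16} showed that the probability of $\log|P_N|>k\log N$, for $k>0$, is asymptotic to $c_k$ times its Gaussian approximation. M\'eliot and Nikeghbali~\cite{MN22} carried precise tail estimates to much greater heights. These last two works tilt the law exponentially and then prove a Berry--Esseen bound from estimates of complex moments. Fourier methods also give the local limit theorems of~\cite{KN12,DMN17}.

Bailey and Ortiz~\cite{BO25} studied the density itself, and asked at what height between $\sqrt{\log N}$ and $\log N$ the factor $c_k$ becomes visible. They insert a moving point into the infinite Edgeworth-type expansion of~\cite{KS00}, keep the leading part of every term, and resum. They also treat $\IM\log P_N$ and the derivative of $P_N$ at a zero, whose moments and central limit theorem (for the logarithm of the modulus) go back to~\cite{HKO00}.

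\subsection{Results}

Our purpose is to give a short proof of their main theorem, \cite[Theorem~1.1]{BO25}, in the following uniform form. Throughout, a density is identified with its continuous version.

\begin{theorem}\label{thm1}
Let $A\in\UU(N)$ be Haar distributed and $\theta\in\RR$. Let $Q_2(N)$ be the variance of $\log|P_N(A,\theta)|$, and $\rho_N$ the density of $\log|P_N(A,\theta)|/\sqrt{Q_2(N)}$. As $N\to\infty$,
\begin{equation}\label{eq:uniform}
\rho_N\bigg(\frac{k\log N}{\sqrt{Q_2(N)}}\bigg)\sim\frac{c_k}{\sqrt{2\pi}}\,N^{-k^2}
\end{equation}
uniformly for $k$ in compact subsets of $(-1/2,\infty)$.

In particular, fix $\kappa>0$, and put $n=\log\log N$ and $x(N;\varepsilon)=\kappa\sqrt{(\log N)^{1+\varepsilon}/Q_2(N)}$. For every fixed $\alpha\geq0$,
\begin{equation}\label{eq:cases}
\rho_N\big(x(N;1-n^{-\alpha})\big)\sim\frac{1}{\sqrt{2\pi}}\,e^{-\kappa^2\exp(n-n^{1-\alpha})}\cdot
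\begin{cases}
c_\kappa,&\alpha>1,\\
c_{\kappa/\sqrt e},&\alpha=1,\\
1,&0\leq\alpha<1.
\end{cases}
\end{equation}
If instead $\alpha=1\pm(\log N\log\log\log N)^{-1}$, then for either sign \eqref{eq:cases} holds with the factor $c_{\kappa/\sqrt e}$.
\end{theorem}

The last assertion is the sense in which~\cite{BO25} resolves the transition at $\alpha=1$. More generally, the proof shows that $\alpha=1+\lambda/\log n$, with $\lambda\in\RR$ fixed, produces the factor $c_{\kappa\exp(-e^{-\lambda}/2)}$. This passes continuously from $1$ to $c_\kappa$ as $\lambda$ runs over $\RR$.

The two companion results follow from the same argument.

\begin{theorem}\label{thm2}
Theorem~\ref{thm1} remains true when $\log|P_N(A,\theta)|$ is replaced by $\IM\log P_N(A,\theta)$, and $c_k$ by $d_k$.
\end{theorem}

For the derivative in $\theta$, label the zeros $\theta_1,\dots,\theta_N$ in uniformly random order and set
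\[
\log P_N'(A,\theta_1)=-\frac{i\pi}{2}+\sum_{j=2}^N\log\big(1-e^{i(\theta_1-\theta_j)}\big).
\]

\begin{theorem}\label{thm3}
Theorem~\ref{thm1} remains true when $\log|P_N(A,\theta)|$ is replaced by the real or the imaginary part of $\log P_N'(A,\theta_1)-\EE[\log P_N'(A,\theta_1)]$, $Q_2(N)$ by the variance of that part, and $c_k$ by, respectively,
\[
f_k=e^{2(1-\gamma)k}\,\frac{\cG^2(2+k)}{\cG(3+2k)}\qquad\text{or}\qquad g_k=|\cG(2+ik)|^2.
\]
Here $\gamma$ is Euler's constant.
\end{theorem}

\begin{rem}
Theorem~\ref{thm2} contains \cite[Theorem~1.2]{BO25}. Theorem~\ref{thm3} corresponds to \cite[Theorems~1.3 and~1.5]{BO25}, but its constants differ from those printed there. The formula displayed there for $f_k$ omits the factor $e^{2(1-\gamma)k}$, which comes from the centring. The value given there for $g_k$ is $|\cG(1+ik)|^2$. It is obtained by factorising a joint moment, and that step loses the factor $|\Gamma(1+ik)|^2$; see~\eqref{eq:imder} below.
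\end{rem}

\begin{rem}
The series resummed in~\cite{BO25} is the Taylor series of $\EE[|P_N|^u]e^{-Q_2(N)u^2/2}$, evaluated near $u=2\kappa$ when $\alpha>1$. Its radius of convergence is $1$, because of the pole at $u=-1$, so that route needs a further argument when $\kappa>1/2$. The proof below treats all $\kappa>0$ alike.
\end{rem}

\begin{rem}
Our tools are classical. Approximating a density by tilting is the saddlepoint method of Daniels~\cite{Dan54}, which builds on ideas of Esscher and Cram\'er. Barndorff-Nielsen and Kl\"uppelberg~\cite{BK99} used log-concavity in place of complex analysis in that method, for the tails of a fixed density. It is well known that weak convergence of log-concave laws to a Gaussian forces convergence of the densities~\cite{CS10,SHD11}; we include the short argument that we need. Representations of $|P_N|$ through independent beta and gamma variables are due to Bourgade, Hughes, Nikeghbali and Yor~\cite{BHNY08} and to Nikeghbali and Yor~\cite{NY09}. What we add is a regrouping of the beta factors that exhibits log-concavity (Lemma~\ref{lem:lc}), and its use for this problem.
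\end{rem}

\section{Proofs}

Exponential tilting moves the point $k\log N$ to the centre of the distribution, where the real moments give a central limit theorem. Log-concavity then allows that limit theorem to be differentiated.

A function $h\colon\RR\to[0,\infty)$ is \emph{log-concave} if $\log h$ is concave, the value $-\infty$ being allowed. We use two textbook facts.
\begin{itemize}
\item[(A)] The convolution of two log-concave functions, one integrable and the other bounded, is log-concave~\cite{Pre73}. Like every convolution of an integrable function with a bounded one, it is continuous.
\item[(B)] A moment generating function that is finite near $0$ determines its law. Pointwise convergence near $0$ of moment generating functions to such a function implies convergence in distribution~\cite{Cur42}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}\label{sec:real}

By~\eqref{eq:ks}, for $k>-1/2$,
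\begin{equation}\label{eq:M}
M_N(k):=\EE\big[|P_N|^{2k}\big]=\prod_{j=1}^N\frac{\Gamma(j)\Gamma(j+2k)}{\Gamma^2(j+k)}.
\end{equation}
Let $\psi=\Gamma'/\Gamma$, so that $\psi'(t)=\sum_{m\geq0}(t+m)^{-2}=t^{-1}+\mathcal O(t^{-2})$ for $t>0$. The logarithm of the $j$th factor in~\eqref{eq:M} is
\[
\int_0^k\!\!\int_0^k\psi'(j+u+v)\der u\der v=\frac{k^2}{j}+\mathcal O(j^{-2}),
\]
locally uniformly in $k>-1/2$. Summing over $j$ shows that the convergence $N^{-k^2}M_N(k)\to c_k$ is locally uniform, and that $c_k$ is positive and continuous, with $c_0=1$. Also $Q_2(N)=\frac14(\log M_N)''(0)=\frac12\sum_{j\leq N}\psi'(j)\sim\frac12\log N$.

\begin{lem}\label{lem:lc}
For $N\geq3$, the random variable $\log|P_N|$ has a continuous log-concave density.
\end{lem}

\begin{proof}
Write $R_{a,b}(k)=\Gamma(a+k)/\Gamma(b+k)$. If $a>0$ and $b-a\geq1$, the function
\[
h_{a,b}(y)=e^{2ay}(1-e^{2y})^{b-a-1}\quad(y<0),\qquad h_{a,b}(y)=0\quad(y\geq0),
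\]
is bounded and integrable, and it is log-concave because $1-e^{2y}$ is concave. By Euler's beta integral,
\[
\int_\RR e^{2ky}h_{a,b}(y)\der y=\tfrac12\Gamma(b-a)\,R_{a,b}(k),\qquad k>-a.
\]
Applying the duplication formula to $\Gamma(j+2k)$ turns~\eqref{eq:M} into
\[
M_N(k)=K_N\,4^{Nk}\prod_{j=1}^N R_{\frac j2,\,j}(k)\,R_{\frac{j+1}2,\,j}(k),
\]
with $K_N>0$ independent of $k$. The ratios with $j\geq4$ all satisfy $b-a\geq1$. Those with $j=1,2,3$ have numerator parameters $\frac12,1,1,\frac32,\frac32,2$ and denominator parameters $1,1,2,2,3,3$. After cancellation their product is
\[
R_{\frac12,\,2}(k)\,R_{\frac32,\,3}(k)^2,
\]
and these three ratios satisfy $b-a\geq1$ as well. By (B), the variable $\log|P_N|-N\log2$ therefore has a density proportional to a convolution of at least three of the functions $h_{a,b}$. Now apply (A).
\end{proof}

\begin{lem}\label{lem:tilt}
For all large $N$, let $p_N$ be a continuous log-concave probability density such that $m_N(k)=\int_\RR e^{2ky}p_N(y)\der y$ is finite for $k>-1/2$. Suppose that $N^{-k^2}m_N(k)\to C(k)$ locally uniformly on $(-1/2,\infty)$, where $C$ is positive and continuous. Then, locally uniformly on the same interval,
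\[
p_N(k\log N)\sim\frac{C(k)}{\sqrt{\pi\log N}}\,N^{-k^2}.
\]
\end{lem}

\begin{proof}
By compactness it is enough to prove this along any sequence $k=k_N$ that converges in $(-1/2,\infty)$. Put $L=\log N$ and
\[
q_N(u)=\frac{\sqrt L\,e^{2k_Ny}\,p_N(y)}{m_N(k_N)},\qquad\text{where } y=k_NL+u\sqrt L.
\]
This is again a continuous log-concave probability density. For fixed $s\in\RR$, the hypothesis gives
\[
\int_\RR e^{2su}q_N(u)\der u=e^{-2sk_N\sqrt L}\;\frac{m_N(k_N+s/\sqrt L)}{m_N(k_N)}\longrightarrow e^{s^2},
\]
since $L(k_N+s/\sqrt L)^2-Lk_N^2=2sk_N\sqrt L+s^2$. By (B), the distribution function $F_N$ of $q_N$ converges pointwise to $F(u)=\pi^{-1/2}\int_{-\infty}^ue^{-v^2}\der v$.

By (A), $F_N=q_N*\mathbf 1_{[0,\infty)}$ is log-concave. The derivative of $\log F_N$ at $0$ thus lies between the slopes of the chords on either side: for $\delta>0$, and $N$ so large that $F_N(-\delta)>0$,
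\[
\frac{\log F_N(\delta)-\log F_N(0)}{\delta}\;\leq\;\frac{q_N(0)}{F_N(0)}\;\leq\;\frac{\log F_N(0)-\log F_N(-\delta)}{\delta}.
\]
Let $N\to\infty$ and then $\delta\to0$. Both bounds tend to $F'(0)/F(0)$, so $q_N(0)\to F'(0)=\pi^{-1/2}$. Hence
\[
p_N(k_NL)=\frac{q_N(0)}{\sqrt L}\,N^{-2k_N^2}\,m_N(k_N)\sim\frac{C(k_N)}{\sqrt{\pi L}}\,N^{-k_N^2}.\qedhere
\]
\end{proof}

From now on let $p_N$ be the density of $\log|P_N|$. By Lemma~\ref{lem:lc}, Lemma~\ref{lem:tilt} applies with $C(k)=c_k$. Since $\rho_N(x)=\sqrt{Q_2(N)}\,p_N\big(x\sqrt{Q_2(N)}\big)$ and $Q_2(N)\sim\frac12\log N$, we obtain~\eqref{eq:uniform}.

The rest is a substitution. We have
\[
x(N;1-n^{-\alpha})=\frac{k_N\log N}{\sqrt{Q_2(N)}},\qquad k_N=\kappa\exp\big(-\tfrac12n^{1-\alpha}\big),\qquad k_N^2\log N=\kappa^2\exp(n-n^{1-\alpha}).
\]
As $k_N\in[0,\kappa]$, formula~\eqref{eq:uniform} applies with $k=k_N$, however $\alpha$ depends on $N$. For fixed $\alpha$, the sequence $k_N$ tends to $\kappa$, $\kappa/\sqrt e$ or $0$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. The continuity of $c_k$ gives~\eqref{eq:cases}. Finally, if $\alpha=1+\lambda/\log n$ then $n^{1-\alpha}=e^{-\lambda}$. Taking $\lambda=\pm1/\log N$ gives $k_N\to\kappa/\sqrt e$, which proves the last assertion. \qed

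\subsection{Proof of Theorem~\ref{thm2}}\label{sec:imag}

The deduction just made applies to any sequence of random variables that satisfies the hypotheses of Lemma~\ref{lem:tilt} and has variance $\sim\frac12\log N$. Here and in the next subsection we need only check these conditions.

Let $W_1,W_2,\dots$ be independent, with $W_j$ having density proportional to $(\cos y)^{2j-2}$ on $(-\pi/2,\pi/2)$. These densities are even, bounded and log-concave. Cauchy's beta integral (see~\cite[Lemma~3.1]{BHNY08}) and the product formula for $\Gamma$ give
\begin{equation}\label{eq:W}
\EE\big[e^{2kW_j}\big]=\frac{\Gamma^2(j)}{|\Gamma(j+ik)|^2}=\prod_{m\geq j}\Big(1+\frac{k^2}{m^2}\Big)=\exp\Big(\frac{k^2}{j}+\mathcal O(j^{-2})\Big),
\end{equation}
locally uniformly in $k\in\RR$. Comparison with~\eqref{eq:ks} shows that $\IM\log P_N$ has the law of $W_1+\dots+W_N$, as in~\cite[Theorem~3.2]{BHNY08}. By (A), its density is continuous and log-concave for $N\geq2$. By~\eqref{eq:W}, the limit defining $d_k$ in~\eqref{eq:coeff} is locally uniform, positive and continuous. Also by~\eqref{eq:W}, the variance of $W_j$ is $\frac12\psi'(j)$, so that of $\IM\log P_N$ is $\sim\frac12\log N$. \qed

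\subsection{Proof of Theorem~\ref{thm3}}

The angles $\theta_1,\dots,\theta_N$ have the Weyl density $\big(N!(2\pi)^N\big)^{-1}\prod_{j<\ell}|e^{i\theta_j}-e^{i\theta_\ell}|^2$. Hence the differences $\phi_j=\theta_1-\theta_j$ (modulo $2\pi$), $j\geq2$, have the Weyl density of $\UU(N-1)$ multiplied by $N^{-1}\prod_{j\geq2}|1-e^{i\phi_j}|^2$. This standard reduction, used in~\cite{HKO00,BO25}, says that for measurable $h\geq0$,
\begin{equation}\label{eq:bias}
\EE\Big[h\Big(\log P_N'(A,\theta_1)+\frac{i\pi}2\Big)\Big]=\frac1N\,\EE\Big[|P_{N-1}|^2\,h(\log P_{N-1})\Big].
\end{equation}

Consider first the real part. By~\eqref{eq:bias} it has density $e^{2y}p_{N-1}(y)/N$, which is continuous and log-concave for $N\geq4$. Moreover, locally uniformly in $k>-1/2$,
\[
\EE\big[|P_N'(A,\theta_1)|^{2k}\big]=\frac{M_{N-1}(k+1)}{N}\sim c_{k+1}N^{k^2+2k}.
\]
Differentiating the logarithm of the exact expression at $k=0$, we find that the mean and variance are
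\[
\sum_{j=2}^N\frac1j=\log N+\gamma-1+o(1)\qquad\text{and}\qquad\sum_{j=2}^N\Big(\psi'(j+1)-\frac12\psi'(j)\Big)\sim\frac12\log N.
\]
After centring, Lemma~\ref{lem:tilt} therefore applies with $C(k)=e^{2(1-\gamma)k}c_{k+1}=f_k$.

For the imaginary part, \eqref{eq:bias} and~\eqref{eq:ks} give
\begin{equation}\label{eq:imder}
\EE\Big[e^{2k(\IM\log P_N'(A,\theta_1)+\pi/2)}\Big]=\frac1N\prod_{j=1}^{N-1}\frac{\Gamma(j)\Gamma(j+2)}{|\Gamma(j+1+ik)|^2}=\prod_{j=2}^N\frac{\Gamma^2(j)}{|\Gamma(j+ik)|^2},
\end{equation}
where we used $\Gamma(j)\Gamma(j+2)=\frac{j+1}{j}\Gamma^2(j+1)$. So the mean is $-\pi/2$, and the centred variable has the law of $W_2+\dots+W_N$. This is the sum from Section~\ref{sec:imag} with $W_1$ removed. Its density is continuous and log-concave for $N\geq3$, and its variance is $\sim\frac12\log N$. Lemma~\ref{lem:tilt} applies with
\[
C(k)=\frac{d_k}{\EE[e^{2kW_1}]}=|\cG(1+ik)\,\Gamma(1+ik)|^2=|\cG(2+ik)|^2=g_k.
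\]
This completes the proof. \qed

\begin{rem}
With $k_N=0$, the convergence $F_N\to F$ in the proof of Lemma~\ref{lem:tilt} is the central limit theorem for each of the four variables. For $\IM\log P_N'(A,\theta_1)$ this is the convergence asserted in \cite[Theorem~1.4]{BO25}.
\end{rem}

\end{document}
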